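# An Asynchronous Computability Theorem for Inductive Agents, and the Exact Price of Consensus in Crash-Prone Shared Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $m$ scientists share a notice board, work at unpredictable speeds, and know that up to $t<m$ of them may drop out without warning. Each proposes a hypothesis from a finite set $V$, and those who remain must converge on a single proposal. Scientist $i$ may delay her first endorsement, but can afford only $n_i$ retractions after it. Which budgets are enough? We answer this question exactly for deterministic protocols in asynchronous read/write memory with crash faults. With $h=\min(t,|V|-1)$, consensus is attainable iff every group $S$ has total budget at least $\sum_{j=1}^h\max(|S|-j,0)$. For $h=m-1$ these are the budgets which dominate the scores of a tournament, and the least uniform budget is $\lfloor m/2\rfloor$. In the same model, we characterize topologically the solvability of every finite task, for every $t$ and every vector of finite budgets. This extends the asynchronous computability theorem of Herlihy and Shavit to agents who may change their minds. Finally, in closed rooted dynamic networks, where every agent must converge, we show that only the smallest budget matters for consensus.

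## 1 Introduction

Namachivayam 2026 brings an idea from formal learning theory (Putnam 1965, Kelly 1996) to the coordinated attack problem. Agents need only converge on a common answer, but agent $i$ may change its mind at most $n_i$ times. This number is $i$'s *switching tolerance*. Theorem 7.0 of that paper describes the sets of worlds on which such agents can coordinate once their evidence is fixed, and its conclusion suggests applying the approach to consensus among faulty agents. Any such application must first answer a basic question:

> How much tolerance do agents need in order to overcome faults, and which of them need it?

The two extremes are well studied. With no retractions, one crash makes asynchronous consensus impossible (Fischer, Lynch & Paterson 1985). Herlihy & Shavit 1999 characterize the tasks solvable in shared memory under any number of crashes, and Saraph, Herlihy & Gafni 2016 treat $t$ crashes. With unlimited retractions, one obtains *stabilizing consensus* (Angluin, Fischer & Jiang 2006, Charron-Bost & Moran 2021), whose solvability is analyzed topologically by Schmid, Felber & Rincon Galeana 2024.

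Changes of output have been counted by Davidovitch, Dolev & Rajsbaum 2007 and Dolev & Hoch 2008. However, they count how often an already agreed output moves when inputs vary or are corrupted. We know of no earlier work which determines the individual retractions needed to reach agreement under asynchrony.

Our main results concern $m$ deterministic agents who share read/write memory. At most $t<m$ of them crash, and those who crash need not converge. Write $a^+=\max(a,0)$.

1. **All finite tasks (Theorem 4.0).** A task is solvable with tolerances $(n_i)$ iff some chromatic subdivision of its input complex has a legal, dimension-preserving labelling of its simplices of codimension at most $t$, in which $i$'s label switches at most $n_i$ times along every chain.

2. **Consensus (Theorem 5.0).** Consensus over a finite set $V$ is solvable iff every set $S$ of agents satisfies
$$\sum_{i\in S}n_i\ \ge\ \sum_{j=1}^{h}(|S|-j)^+,\qquad\text{where } h=\min(t,|V|-1).$$
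The least uniform tolerance is therefore $h-\lfloor h(h+1)/(2m)\rfloor$.

3. **Set agreement (Theorem 5.1).** For $t=m-1$ and $|V|\ge m$, converging on at most $k$ values has the same criterion with right-hand side $\sum_{j\ge1}(|S|-jk)^+$.

Theorem 6.0 gives a contrasting criterion for networks in which messages are lost but no agent is excused. Our proofs use the classical zero-tolerance theorems, which we state in section 3.

## 2 Pre-Theory

Suppose Alice, Bob and Carol hold different proposals, and any two of them may crash. They can converge by seniority: each endorses the proposal of the most senior agent heard from so far. Alice never retracts, Bob retracts at most once, and Carol at most twice. Can Alice take over one of Carol's retractions?

She can. Call a *ballot* a procedure which never produces two different results, and which does produce one if some agent is left to work on it undisturbed. The agents set up ballots $B_0,B_1,B_2$ and act as follows.

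| Lowest ballot with a result | Who endorses that result | Who works |
|---|---|---|
| none | no one | Alice on $B_0$, Bob on $B_1$, Carol on $B_2$ |
| $B_2$ | Alice | Bob on $B_0$, Carol on $B_1$ |
| $B_1$ | Bob, Carol | Alice on $B_0$ |
| $B_0$ | everyone | no one |

The system only moves down the table, and it stays in a row forever only if all the workers of that row have crashed. So the survivors agree. Each agent endorses in just two rows, and so retracts at most once.

The principle at work is that *an agent may pass over a conjecture if its own survival would overturn that conjecture*. If $j$ ballots lie below the current result, then $j$ agents can be spared, and we may choose which ones. Section 5 shows that no consensus protocol does better. Section 4 shows that a version of the same principle accounts for every task.

## 3 Memory & Learning

Let $N=\{1,\dots,m\}$ with $m\ge2$. Fix $0\le t\le m-1$ and tolerances $n_i\in\mathbb N$.

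Each agent owns a register, initially empty. In one step an agent either *posts*, by appending to its register, or takes a *snapshot* of all registers. Snapshots can be implemented from ordinary reads and writes (Afek et al. 1993). Since registers only grow, the snapshots of a run are linearly ordered by extension. We use the following terms.

- A *protocol* determines each agent's next step from its input and history. An agent's first step posts its input. After any snapshot it may announce a *guess*.
- A *run* consists of the inputs and a finite or infinite schedule of steps.
- An agent *participates* if it takes a step. It is *correct* if it takes infinitely many, and *crashes* otherwise.
- A run is *admissible* if at most $t$ agents crash.
- A *retraction* is a guess which differs from the same agent's previous guess. The first guess is free.

As usual, a protocol may be put in *full information form*. Each agent alternately posts its current *view* and takes a snapshot. View $0$ is its input, and view $k$ is the vector of latest views in its $k$th snapshot. A view determines all of the agent's guesses so far.

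This gives a frame in the sense of Namachivayam 2026. The worlds are the admissible runs, and $i$'s information basis consists of the set of all worlds and the sets of worlds in which $i$ acquires a given view.

Next we recall tasks. All complexes are finite simplicial complexes. A complex is *chromatic* if its vertices are coloured by agents, with no colour repeated in a simplex. Write $\chi(\sigma)$ for the set of colours of $\sigma$, and $|\sigma|$ for its number of vertices.

A *task* $(\mathcal I,\mathcal O,\Delta)$ has chromatic complexes $\mathcal I$ and $\mathcal O$, whose $i$-coloured vertices are $i$'s possible inputs and guesses. Maximal simplices of $\mathcal I$ have all $m$ colours. For each $x\in\mathcal I$, the legal outputs form a subcomplex $\Delta(x)\subseteq\mathcal O$ with colours in $\chi(x)$, and $x\subseteq x'$ implies $\Delta(x)\subseteq\Delta(x')$.

A protocol *solves the task with tolerances $(n_i)$ under $t$ crashes* if it satisfies:

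1. **Tolerance.** In every run, each agent $i$ retracts at most $n_i$ times.
2. **Convergence.** In every admissible run, each correct agent guesses, and the final guesses of the correct agents form a simplex of $\Delta(x)$. Here $x$ is the simplex of the participants' inputs.

In *$k$-set agreement over $V$*, inputs are arbitrary elements of $V$. The legal outputs use at most $k$ values, all of them inputs of participants. *Consensus* is the case $k=1$.

In a *terminating* protocol each agent returns at most one output. Such a protocol is *wait-free* if no agent takes infinitely many steps without returning. It *solves* a task if the outputs returned in any run are legal for that run's participants.

A *chromatic subdivision* $K$ of $\mathcal I$ is a subdivision which is chromatic and satisfies $\chi(\sigma)\subseteq\chi(\operatorname{car}\sigma)$. Here $\operatorname{car}\sigma$ is the least simplex of $\mathcal I$ containing $\sigma$. We rely on four published facts.

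**Fact A** (Herlihy & Shavit 1999)**:** A task is solved by a wait-free terminating protocol iff there are a chromatic subdivision $K$ of $\mathcal I$ and a colour-preserving simplicial map $\delta:K\to\mathcal O$ with $\delta(\sigma)\in\Delta(\operatorname{car}\sigma)$ for all $\sigma$.

**Fact B** (Borowsky & Gafni 1993; see also Herlihy & Shavit 1999, Saks & Zaharoglou 2000, Borowsky et al. 2001)**:** Let $1\le g<m$, and let inputs range over $g+1$ values. Suppose a terminating protocol returns only inputs of participants, and every correct agent returns whenever at most $g$ agents crash. Then in some run all $g+1$ values are returned.

**Fact C** (commit-adopt, Gafni 1998)**:** There is a wait-free procedure in which each caller proposes a value, receives a proposed value, and is told whether it *commits*. If all proposals are equal, every caller who finishes commits. If anyone commits $v$, every caller who finishes receives $v$.

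**Fact D** (safe agreement, Borowsky et al. 2001)**:** There is a procedure, which we call a *safe ballot*, in which an agent proposes a value by a post, a snapshot and a second post. Between the two posts its register shows that it is *inside*. A fixed rule reads at most one result off each snapshot, and all results equal one and the same proposal. A snapshot yields a result whenever it shows that someone has finished proposing and no one is inside.

The next two lemmas are standard. We prove them in the forms we need. The first supplies the ballots of section 2, usually called obstruction-free consensus. An agent enters a given ballot at most once, with a proposal, and may pause and resume its work on it.

**Lemma 3.0:** There is a procedure, called a *ballot*, in which all posted results equal one and the same proposal. A result is eventually posted if some agent keeps working on the ballot and either (a) all other agents eventually stop working on it, or (b) all proposals to it are equal.

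$\underline{\text{Proof}}$

An agent passes through an infinite sequence of copies of commit-adopt, proposing to each the value received from the last. When it commits, it posts its value as the result.

If $v$ is committed in the earliest copy in which anyone commits, then everyone leaves that copy with $v$, and all later copies receive only $v$. So all results equal $v$. In case (a), the remaining agent commits at the latest in the first copy which no one else ever enters. In case (b), it commits in the first copy. $\square$

Agents can jointly simulate a run of a full information protocol $\Pi$. We call the simulated agents *threads*. View $0$ of thread $c$ is the input posted by agent $c$. For each $k\ge1$, reserve a ballot or a safe ballot with name $(c,k)$.

Suppose an agent's snapshot shows that the highest numbered posted view of thread $c$ is view $k-1$. The agent may then propose to $(c,k)$ the vector of the highest numbered views of all threads in that snapshot. A result of $(c,k)$ is posted as view $k$ of thread $c$.

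**Lemma 3.1:** However the agents divide this work, the posted views belong to a run of $\Pi$, in which each thread posts each view at the moment some agent first posts it.

$\underline{\text{Proof}}$

If view $k\ge1$ of thread $c$ is ever posted, place $c$'s $k$th snapshot at a real snapshot from which the winning proposal was formed. This moment lies after the first posting of view $k-1$ and before the first posting of view $k$. The proposal lists exactly the latest simulated posts at that moment. So the steps of each thread occur in the right order, and every simulated snapshot has the right value. $\square$

## 4 Inductive Computability

Given a chromatic subdivision $K$ of $\mathcal I$, let $K_t$ be the set of its simplices with at least $m-t$ vertices.

- A *labelling* assigns to each $\sigma\in K_t$ a simplex $\mu(\sigma)\in\Delta(\operatorname{car}\sigma)$ with $|\mu(\sigma)|=|\sigma|$.
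- Given a chain $\sigma_0\subset\dots\subset\sigma_r$ in $K_t$, list the $i$-coloured vertices of $\mu(\sigma_0),\dots,\mu(\sigma_r)$, skipping labels which have none. A *switch of $i$* is a pair of unequal neighbours in this list.
- The labelling *respects* $(n_i)$ if each $i$ has at most $n_i$ switches along every chain.

A map as in Fact A gives a labelling with no switches. In general, however, a labelling need preserve neither inclusions nor colours. The freedom to change colours is what lets agents trade retractions.

**Theorem 4.0:** A finite task is solvable in asynchronous read/write memory with tolerances $(n_i)$ under $t$ crashes iff some chromatic subdivision $K$ of $\mathcal I$ has a labelling of $K_t$ which respects $(n_i)$.

$\underline{\text{Proof}}$

*From a labelling to a protocol.* Apply Fact A to the identity map of $K$. This gives a wait-free protocol $A$ in which agent $c$ returns a $c$-coloured vertex of $K$. The returned vertices always form a simplex whose carrier consists of inputs of participants.

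The agents simulate $A$ using ballots. (Simulations in which a thread can pass between simulators go back to Gafni 2009.) A thread is *finished* once a view at which it returns has been posted. By Lemma 3.1, the vertices returned by the finished threads form a simplex $\sigma$ of $K$, or the empty set. This set only grows, and the inputs in $\operatorname{car}\sigma$ have already been posted.

We associate with $\sigma$ a set $Q(\sigma)\subseteq N$ and a bijection
$$b_\sigma:N\setminus Q(\sigma)\to N\setminus\chi(\sigma).$$
If $\sigma\notin K_t$, take $Q(\sigma)=\chi(\sigma)$ and the identity. If $\sigma\in K_t$, take $Q(\sigma)=\chi(\mu(\sigma))$. Then $Q(\sigma)$ and $\chi(\sigma)$ are subsets of $\chi(\operatorname{car}\sigma)$ of equal size, so we can choose $b_\sigma$ to fix every agent outside $\chi(\operatorname{car}\sigma)$. In both cases, $b_\sigma(i)$ is an unfinished thread whose input is either $i$'s own or already posted.

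Agent $i$ repeatedly takes a snapshot, computes $\sigma$, and acts as follows.

- If $i\notin Q(\sigma)$, it performs one step of work on the ballot for the next view of thread $b_\sigma(i)$.
- If $i\in Q(\sigma)$ and $\sigma\in K_t$, it guesses the $i$-coloured vertex of $\mu(\sigma)$.

The simplices computed by $i$ form a chain, so Tolerance holds.

For Convergence, take an admissible run, and let $\sigma^*$ be the eventual value of $\sigma$. Suppose a correct agent $i$ lies outside $Q(\sigma^*)$. Eventually the crashed agents have stopped and all correct agents compute $\sigma^*$. From then on $i$ alone works on thread $c=b_{\sigma^*}(i)$. By Lemma 3.0(a), thread $c$ receives infinitely many views. It never finishes, since $c\notin\chi(\sigma^*)$. This contradicts the wait-freedom of $A$.

Hence $Q(\sigma^*)$ contains all correct agents. It follows that $|\sigma^*|=|Q(\sigma^*)|\ge m-t$. The final guesses of the correct agents therefore form a face of $\mu(\sigma^*)\in\Delta(\operatorname{car}\sigma^*)$, which is legal by monotonicity of $\Delta$.

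*From a protocol to a labelling.* Let $\Pi$ be a full information protocol solving the task. We build a terminating protocol $A'$ in which the agents simulate $\Pi$ using safe ballots. For a snapshot $X$ of the real memory, let:

- $x(X)$ be the simplex of posted inputs;
- $G(X)$ be the set of the threads' latest guesses, as determined by their posted views;
- $q(X)$ be the number of agents who have posted their input and are not inside any safe ballot.

Call $X$ *ripe* if $q(X)<m-t$, or if $G(X)$ includes a simplex of $\Delta(x(X))$ with $q(X)$ vertices. In $A'$, each agent posts its input and then repeats the following.

1. Take a snapshot $X$. If it is ripe, return $X$ and take no further steps.
2. Otherwise, turn to the next thread $c$ in cyclic order, skipping it if $X$ shows no view of $c$. Let $k-1$ be the number of its latest view in $X$. Propose to $(c,k)$ unless you have already done so. Take another snapshot, and post the result of $(c,k)$ if this snapshot yields one.

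We claim that $A'$ is wait-free. Suppose agent $i$ takes infinitely many steps. Let $P$ be the set of participants, $x$ their input simplex, and $U$ the set of agents who remain inside some safe ballot forever. Every sufficiently late snapshot $X$ satisfies
$$x(X)=x\quad\text{and}\quad q(X)\le|P|-|U|.$$
Since $i$ never finds a ripe snapshot in step 1, we have $|P|-|U|\ge m-t$.

If a thread $c\in P$ has a last view, numbered $k-1$, then $i$ proposes to $(c,k)$ and inspects it infinitely often without finding a result. Each agent enters $(c,k)$ at most once, so by Fact D some member of $U$ remains inside it. An agent is inside at most one safe ballot at a time. Thus at least $|P|-|U|$ threads are correct, and the simulated run is admissible.

The final guesses of the correct threads consequently form a simplex of $\Delta(x)$ with at least $|P|-|U|$ vertices. This simplex is included in $G(X)$ for all late $X$. Taking a face of it shows that $i$'s late snapshots in step 1 are ripe. This contradiction proves the claim.

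By König's lemma, $A'$ has finitely many runs. It therefore solves a finite task, in which the legal outputs for $x$ are the sets of pairs $(i,X)$ returned together in a run whose participants' inputs lie in $x$. Apply Fact A to this task. We obtain a chromatic subdivision $K$ and a snapshot $X_v$ for each vertex $v$, with the following property:

> For every $\sigma\in K$, there is a run of $A'$, with participants' inputs in $\operatorname{car}\sigma$, in which for each $v\in\sigma$ the agent colouring $v$ returns $X_v$.

Let $X_\sigma$ be the greatest of the snapshots $X_v$, $v\in\sigma$, in the extension order. Note that $X_\tau$ extends $X_\sigma$ whenever $\sigma\subseteq\tau$.

An agent is not inside a safe ballot when it returns, and it posts nothing afterwards. So every agent in $\chi(\sigma)$ is counted by $q(X_\sigma)$, and
$$q(X_\sigma)\ge|\sigma|.$$
If $\sigma\in K_t$, then $X_\sigma$ must therefore be ripe by the second clause. Choose $\mu(\sigma)\subseteq G(X_\sigma)$ to be a simplex of $\Delta(x(X_\sigma))\subseteq\Delta(\operatorname{car}\sigma)$ with exactly $|\sigma|$ vertices. This defines a labelling.

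Finally, take a chain $\sigma_0\subset\dots\subset\sigma_r$ in $K_t$. The snapshots $X_{\sigma_0},\dots,X_{\sigma_r}$ increase, and all occur in the run supplied for $\sigma_r$. By Lemma 3.1, the $i$-coloured vertices of the labels are guesses held by thread $i$, in this order, in a single run of $\Pi$. Hence $i$ has at most $n_i$ switches. $\square$

**Corollary 4.0:** If each $\Delta(x)$ contains a simplex with $|x|$ vertices, then the task is solvable under $t$ crashes with every tolerance equal to $t$.

$\underline{\text{Proof}}$

Take $K=\mathcal I$ and any labelling. A chain in $K_t$ has at most $t+1$ members. $\square$

We next determine how far below this bound consensus can go.

## 5 Inductive Consensus

We begin with a form of the Gale–Ryser theorem (see Gale 1957).

**Lemma 5.0:** Let $d_1,\dots,d_g\in\{0,\dots,m\}$, and suppose $\sum_{i\in S}n_i\ge\sum_{j=1}^g(|S|-d_j)^+$ for all $S\subseteq N$. Then there are sets $D_1,\dots,D_g\subseteq N$ with $|D_j|=d_j$ such that each $i$ lies outside at most $n_i$ of them.

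$\underline{\text{Proof}}$

Form a network with an arc of capacity $m-d_j$ from the source to each index $j$, an arc of capacity $1$ from each index to each agent, and an arc of capacity $n_i$ from each agent $i$ to the sink. A cut whose source side contains exactly the agents in $S$ has capacity at least
$$\sum_{i\in S}n_i+\sum_j\min(m-d_j,\ m-|S|)\ \ge\ \sum_j(m-d_j).$$
So some integral flow saturates the arcs leaving the source. Let $D_j$ consist of the agents who receive no flow from $j$. $\square$

The protocol below gives several ballots one worker each. This device comes from work on set agreement (Afek et al. 2010, Zieliński 2010). Here we change the workers as results appear, in order to choose who is spared a guess.

**Theorem 5.0:** Let $V$ be finite and non-empty, and let $h=\min(t,|V|-1)$. Consensus over $V$ is solvable in asynchronous read/write memory with tolerances $(n_i)$ under $t$ crashes iff
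$$\sum_{i\in S}n_i\ \ge\ \sum_{j=1}^h(|S|-j)^+\qquad\text{for every }S\subseteq N.\tag{$*$}$$

$\underline{\text{Proof}}$

*Sufficiency.* Lemma 5.0 gives sets $D_1,\dots,D_h$ with $|D_j|=j$. Put $D_0=\varnothing$. Each agent $i$ lies outside at most $n_i+1$ of the sets $D_0,\dots,D_h$.

Use ballots $B_0,\dots,B_h$, to which agents always propose their own inputs. The *level* of a snapshot is the least $j$ for which it shows a result of $B_j$, or $h+1$ if it shows none. Agent $i$ repeatedly takes a snapshot, computes its level $j$, and acts as follows.

- If $j\le h$ and $i\notin D_j$, it guesses the result of $B_j$.
- If $j\le h$ and $i$ is the $r$th member of $D_j$, it performs one step of work on $B_{r-1}$.
- If $j=h+1$ and $h=t$, it performs one step of work on $B_{i-1}$, provided $i\le t+1$.
- If $j=h+1$ and $h<t$, identify $V$ with $\{0,\dots,h\}$. The agent performs one step of work on $B_v$, where $v$ is its input.

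Levels never increase, and each level supplies one value. So $i$ retracts at most $n_i$ times.

Let $j^*$ be the eventual level in an admissible run. Suppose $j^*=h+1$, so that no other level ever occurs. If $h=t$, one of the agents $1,\dots,t+1$ is correct and works alone on its ballot. If $h<t$, all proposals to $B_v$ equal $v$, and each correct agent keeps working on one ballot. In either case Lemma 3.0 yields a result, which is a contradiction. Hence $j^*\le h$.

A correct member of $D_{j^*}$ would eventually work alone on a ballot with index below $j^*$, and would lower the level. So every correct agent lies outside $D_{j^*}$ and converges on the result of $B_{j^*}$. This result is a participant's input.

*Necessity.* Let $\Pi$ solve consensus. Fix $S$, and put $s=|S|$ and $g=\min(h,s-1)$. We may assume $g\ge1$, since otherwise the right-hand side of $(*)$ is zero. Restrict the inputs to $g+1$ elements of $V$. We construct a protocol to which Fact B applies.

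Every agent runs $\Pi$ forever and posts its guesses. In parallel, the agents use ballots $B_0,\dots,B_g$. Suppose a snapshot shows that the latest posted guess of $i\in S$ is $v$. Define the *rank* of $i$ in this snapshot to be
$$\bigl|\{i'\in S:\ i'\le i\text{ and the latest posted guess of }i'\text{ is }v\}\bigr|.$$
Each $i\in S$ repeatedly computes its rank. If the rank is $s-j$ with $0\le j\le g$, and $v$ is a posted input, then $i$ performs one step of work on $B_j$. If this is its first step in $B_j$, it proposes $v$. Every agent returns the first ballot result it sees, breaking ties arbitrarily.

Only inputs of participants are returned. Now suppose at most $g$ agents crash. Since $g\le t$, the run of $\Pi$ is admissible. Eventually the posted guesses stop changing, and all correct agents hold the same posted input.

At least $s-g\ge1$ members of $S$ are correct. They hold the same guess, so their eventual ranks are distinct, and the largest is at least $s-g$. The agent with that rank eventually works alone on one of the ballots. By Lemma 3.0 a result is posted, and so every correct agent returns.

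By Fact B, there is a run in which $g+1$ values are returned. In this run the ballots $B_0,\dots,B_g$ have pairwise distinct results $v_0,\dots,v_g$. The value $v_j$ was proposed by an agent of rank $s-j$, so at least $s-j$ members of $S$ guessed it. But agent $i$ guesses at most $n_i+1$ distinct values. Therefore
$$\sum_{i\in S}(n_i+1)\ \ge\ \sum_{j=0}^g(s-j).$$
Subtracting $s$ gives $(*)$. $\square$

When $t<m/2$, registers and reliable asynchronous messages emulate each other (Attiya, Bar-Noy & Dolev 1995). So Theorem 5.0 also holds for message passing with a correct majority.

**Corollary 5.0:** In the setting of Theorem 5.0:

1. The least uniform tolerance for consensus is $h-\lfloor h(h+1)/(2m)\rfloor$. In particular, the bound in Corollary 4.0 is optimal when $m>t(t+1)/2$.
2. If $t=m-1$ and $|V|\ge m$, consensus is solvable iff some tournament on $N$ gives each $i$ out-degree at most $n_i$. The least uniform tolerance is $\lfloor m/2\rfloor$.
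3. If $t\ge1$ and $|V|=2$, consensus is solvable iff at most one agent has tolerance $0$.

$\underline{\text{Proof}}$

For 1, the quantity $\frac1s\sum_{j=1}^h(s-j)^+$ is non-decreasing in $s$. So $S=N$ gives the strongest constraint, namely that the tolerance be at least $h-h(h+1)/(2m)$.

For 2, condition $(*)$ reads $\sum_{i\in S}n_i\ge\binom{|S|}2$, as in Landau 1953. A tournament has $\binom{|S|}2$ arcs within $S$, so this condition is necessary for the tournament to exist. Conversely, it is Hall's condition for assigning each pair of agents to one of its members, with $i$ receiving at most $n_i$ pairs.

For 3, condition $(*)$ reads $\sum_{i\in S}n_i\ge|S|-1$. $\square$

Part 3 echoes the observation of Namachivayam 2026 that common inductive knowledge is the same for all positive tolerances. Parts 1 and 2 show that, with more hypotheses and more crashes, the size of the tolerances does matter for consensus.

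We now use Theorem 4.0 to treat agents who are content to narrow the field to $k$ hypotheses.

**Theorem 5.1:** Let $t=m-1$ and $k\ge1$, and let $V$ be finite with $|V|\ge m$. Then $k$-set agreement over $V$ is solvable in asynchronous read/write memory with tolerances $(n_i)$ iff
$$\sum_{i\in S}n_i\ \ge\ \sum_{j\ge1}(|S|-jk)^+\qquad\text{for every }S\subseteq N.$$

$\underline{\text{Proof}}$

*Sufficiency.* Put $g=\lfloor(m-1)/k\rfloor$. Lemma 5.0 gives sets $D_1,\dots,D_g$ with $|D_j|=jk$. Put $D_0=\varnothing$, and use ballots $B_0,\dots,B_{m-1}$ with inputs as proposals.

While it sees no result, agent $i$ works on $B_{i-1}$. Otherwise let $B_r$ be the lowest ballot with a result, and call $j=\lfloor r/k\rfloor$ the level. The members of $D_j$ work on $B_0,\dots,B_{jk-1}$, one to each ballot. Every other agent guesses the result of $B_r$ when it first sees level $j$, and makes no further guess at that level.

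Agent $i$ guesses at most $n_i+1$ times. As in Theorem 5.0, some result appears, and at the eventual level $j$ no member of $D_j$ is correct. So the final guesses are results of the at most $k$ ballots $B_r$ with $\lfloor r/k\rfloor=j$.

*Necessity.* Take $K$ and $\mu$ from Theorem 4.0. Since $t=m-1$, every simplex is labelled. Given a non-empty $S$ with $s$ members, choose $x\in\mathcal I$ with colours $S$ and pairwise distinct inputs.

Mark each simplex $\sigma$ of $K$ lying in $x$ with a value occurring most often in $\mu(\sigma)$. This value is an input in $\operatorname{car}\sigma$, and $\mu(\sigma)$ gives it to at least $\lceil|\sigma|/k\rceil$ members of $S$.

The marks form a Sperner colouring of the barycentric subdivision of $K$ restricted to $x$. By Sperner's lemma, there is a chain $\sigma_1\subset\dots\subset\sigma_s$ with $|\sigma_r|=r$ and pairwise distinct marks. Agent $i$ receives at most $n_i+1$ values along this chain. Hence
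$$\sum_{i\in S}(n_i+1)\ \ge\ \sum_{r=1}^s\lceil r/k\rceil\ =\ s+\sum_{j\ge1}(s-jk)^+.\qquad\square$$

## 6 Consensus Without Crashes

Our protocols exploit the fact that a crashed agent owes no answer. In the original inductive coordinated attack problem, every agent must converge. We now restore that requirement and let messages fail instead.

Agents act in synchronous rounds and forward all they know. In round $r$, messages are delivered along the arcs of a directed graph $G_r$ on $N$ containing all loops. A *network* is a non-empty set $\mathcal M$ of infinite sequences of such graphs. Call it:

- *closed* if it is closed in the product topology;
- *rooted* if, in every sequence and after every round, some agent's information goes on to reach all agents.

The set of runs is $\Omega=V^N\times\mathcal M$, and all agents count as correct. If $V$ is finite and $\mathcal M$ is closed, then $\Omega$ is compact. The runs in which an agent has a given view at a given round form a clopen set, which we call a *cell*.

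**Theorem 6.0:** Let $V$ be finite, let $\mathcal M$ be closed and rooted, and put $d=\min_i n_i$. Consensus over $V$ is solvable in $\mathcal M$ with tolerances $(n_i)$ iff $(d+1)$-set agreement over $V$ is solvable in $\mathcal M$ with no retractions.

$\underline{\text{Proof}}$

*From consensus to set agreement.* Let $f(w)$ be the common final guess in run $w$. We first show that every agent can converge to $f$ with $d$ retractions. Following Hausdorff's analysis of the difference hierarchy, define
$$F^0_v=\overline{f^{-1}(v)},\qquad F^{r+1}_v=\overline{f^{-1}(v)\cap\textstyle\bigcup_{u\ne v}F^r_u}.$$

Let $a$ be an agent with $n_a=d$. We claim that if a cell $E$ of $a$ meets $F^r_v$, then in some run through $E$, agent $a$ holds $v$ at or after $E$ and then retracts at least $r$ more times. For $r=0$ this holds because $E$ is open. For $r>0$, the cell $E$ contains some $w\in f^{-1}(v)\cap F^{r-1}_u$ with $u\ne v$. Pass to a later cell of $w$ at which $a$ holds $v$, and apply the inductive hypothesis to it. The claim shows that $F^r_v=\varnothing$ for $r>d$.

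Now give each agent the following rule. At cell $E$, find the largest $r$ for which $E$ meets some $F^r_v$, and guess $v$ if there is only one such $v$. Along a run $r$ never increases, and while it is constant the non-empty set of candidates $v$ can only shrink. So the rule retracts at most $d$ times.

In run $w$, let $r$ be the eventual index and $u$ an eventual candidate. By compactness, some $z\in F^r_u$ lies in all of the agent's cells for $w$. The agent cannot distinguish $z$ from $w$, so $f(z)=f(w)$. If $u\ne f(w)$, then $z\in F^{r+1}_{f(w)}$, contrary to the choice of $r$. Hence the rule converges to $f(w)$.

Let all agents follow this rule. By compactness they have all guessed by some fixed round $T_0$. Given $T_j$, let $Z_T$ be the set of runs in which the agents with no retraction in $(T_j,T]$ hold two different values, or hold a value which is not an input. These sets are clopen, decrease with $T$, and have empty intersection. So we can choose $T_{j+1}>T_j$ with $Z_{T_{j+1}}=\varnothing$.

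For each agent, one of the $d+1$ intervals $(T_j,T_{j+1}]$, $0\le j\le d$, contains no retraction. At round $T_{d+1}$ the agent returns the value it held in the first such interval. Each interval contributes at most one value, and this value is an input.

*From set agreement to consensus.* We use averaging, as in Charron-Bost, Függer & Nowak 2015. By compactness, all agents finish set agreement by some round $T_0$. By compactness and rootedness, there are rounds $T_0<T_1<\cdots$ such that in every run, some agent's state at $T_b$ reaches everyone by $T_{b+1}$.

Let $y_i^0\in\mathbb R^V$ be the unit vector of the value returned by $i$. At $T_{b+1}$, let $y_i^{b+1}$ be the mean of the vectors $y^b_{i'}$ known to $i$. All these means give weight at least $1/m$ to one common vector. Thus in each coordinate, the intervals spanned by the agents' entries are nested, and each has at most $1-1/m$ times the length of the last. The vectors converge to a common probability vector $y$, with
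$$|y_i^b(v)-y(v)|\le(1-1/m)^b.$$

Agent $i$ marks $v$ once $y_i^b(v)>(1-1/m)^b$, and guesses the least value marked so far in a fixed ordering of $V$. The values it ever marks are exactly those with $y(v)>0$. This set is non-empty, is the same for all agents, and consists of at most $d+1$ inputs. So the agents converge on a common input with at most $d$ retractions each. $\square$

For example, the iterated immediate snapshot network is closed and rooted, and it solves the same terminating tasks as wait-free shared memory (Borowsky & Gafni 1997). Yet for $|V|\ge m$, Theorem 6.0 and Fact B show that consensus in this network requires tolerance $m-1$ of every agent. In shared memory $\lfloor m/2\rfloor$ suffices.

## 7 Future Directions & Conclusion

We have characterized the finite tasks which agents with given switching tolerances can solve in crash-prone shared memory, and we have found the exact tolerances needed for consensus. Agents who may crash can pool their retractions, subject to one inequality for each group. In closed rooted networks, where everyone must converge, the least tolerant agent sets the limit for consensus.

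Several questions remain open. We have not determined the tolerances for $k$-set agreement when $k>1$ and $t<m-1$, although Theorem 4.0 makes this a question about labelled subdivisions. Nor do we know whether the tournament condition suffices for every task as in Corollary 4.0, which would make consensus the most demanding such task. Finally, our ballots need registers or a correct majority, and they assume honest agents. Partitionable networks and Byzantine faults will require further ideas.
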